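# Disjoint Bases in a Polymatroid: The Asymptotic Ratio 1 + ln Δ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:2^N\to\mathbb Z_{\ge0}$ be a nonzero polymatroid, and let $m^*$ be the largest number of disjoint sets $S$ with $f(S)=f(N)$. Călinescu, Chekuri and Vondrák introduced an upper bound $k^*$ on $m^*$ and proved that $m^*\ge\lfloor(1-o(1))k^*/\ln f(N)\rfloor$. They asked for an integer counterpart of the ratio $1+\ln\Delta$ known for fractional packings, where $\Delta=\max_e f(e)$. We prove that for every $\epsilon>0$,
$$m^*\ge(1-\epsilon)\frac{k^*}{1+\ln\Delta}-C_\epsilon,$$
where $C_\epsilon$ depends on $\epsilon$ alone. For fixed $\epsilon$, such a packing can be found in randomized polynomial time from a value oracle. For every $\Delta$, the denominator is optimal up to an additive $0.43$. The main tool is a local lemma for submodular functions that needs no dependency graph.

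## 1 Introduction

A *polymatroid* on a finite set $N$ is a monotone submodular function $f:2^N\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$. We assume $f(N)>0$, and write $f_A(S)=f(A\cup S)-f(A)$ and $\Delta=\max_{e\in N}f(e)$. A *base* is any set $S$ with $f(S)=f(N)$. The largest number $m^*$ of pairwise disjoint bases is at most
$$k^*=\max\Big\{k\in\mathbb Z:\ \sum_{e\in N}f_A(e)\ge k f_A(N)\ \text{ for all }A\subseteq N\Big\}.$$

Edmonds [7] proved that $m^*=k^*$ when $\Delta=1$. For general $f$, Călinescu, Chekuri and Vondrák [4] found $\lfloor(1-o(1))k^*/\ln f(N)\rfloor$ disjoint bases in randomized polynomial time, where $o(1)$ refers to $f(N)\to\infty$. They noted that Wolsey's greedy bound [16] gives the ratio $1+\ln\Delta$ for *fractional* packings, and asked whether a similar bound holds for integer packings.

For coverage functions, bounds logarithmic in $\Delta$ follow from the Lovász Local Lemma [8, 3]. For arbitrary polymatroids, the first bound independent of $f(N)$ is the recent inequality $m^*\ge\lfloor k^*/\Delta\rfloor$ of Bérczi, Chandrasekaran, Chekuri, Liu and Ravi [2]. We show that integer packings asymptotically attain the ratio $1+\ln\Delta$ itself.

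**Theorem 1.1** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every nonzero polymatroid satisfies*
$$m^*\ge(1-\epsilon)\frac{k^*}{1+\ln\Delta}-C_\epsilon.$$
*For fixed $\epsilon$, given a value oracle for $f$, a randomized polynomial time algorithm finds this many disjoint bases with high probability.*

Thus $m^*\ge(1-o(1))k^*/(1+\ln\Delta)$ whenever $k^*/(1+\ln\Delta)\to\infty$, regardless of $f(N)$ and of whether $\Delta$ is fixed or growing. When this quotient is bounded, the term $C_\epsilon$ matters and we claim no sharp constant. Since $N$ is a base, we still get an $O(1+\log\Delta)$-approximation on every instance.

Section 5 shows that the denominator cannot be lowered below $H(\Delta)=1+\frac12+\dots+\frac1\Delta$, which exceeds $1+\ln\Delta-0.43$. For $\Delta=2$ and large $k^*$, for example, the guaranteed fraction of $k^*$ rises from $1/2$ to $0.59$, and it cannot exceed $2/3$.

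Section 2 proves the local lemma, Section 3 deduces Theorem 1.1, and Section 4 gives two applications.

The obstacle to using the Lovász Local Lemma is that spanning one element may depend on the whole ground set. We replace locality by a hereditary condition: after any contraction, a random labeling should have very small expected deficiency. A resampling process then removes the deficiency altogether. The process uses a resampling table, as in Moser and Tardos [13], and element heights, as in push-relabel algorithms such as the covering algorithm of [2].

The ratio $1+\ln\Delta$ arises as in the classical alteration argument for dominating sets [1]. Each color gets about a $(\ln\Delta)/k^*$ fraction of the elements and is then completed from a common reserve. For $k^*\ge\Delta^4$ we complete the colors by matroid union, using the induced matroids employed in [2]. For smaller $k^*$ we apply the local lemma three times.

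## 2 A Local Lemma for Submodular Functions

Fix $0<\beta\le1/100$, and put $w=\lceil\beta^{-1}\ln(1/\beta)\rceil$ and $b=4(6w+9)/\beta$. Throughout this section, $D\ge1/\beta$.

Each $e\in N$ has a finite set $V_e$ of *items*, and these sets are disjoint. Write $V(F)=\bigcup_{e\in F}V_e$ and $V=V(N)$. Let $g:2^V\to\mathbb R$ be monotone and submodular with $g(\emptyset)=0$, and put $\bar g(W)=g(V)-g(W)$.

Each $e$ also has a distribution $\mu_e$ on nonempty subsets of $V_e$, called *labels*. A *partial labeling* $\omega$ gives each element a label or leaves it *blank*, and is identified with the union of its labels. A *labeling* has no blanks. Erasing the labels on $Q$ gives $\omega-Q$. In the distribution $\mu^\alpha$, each $e$ independently draws a label from $\mu_e$ with probability $\alpha$ and is blank otherwise. For an order on $N$, let $N_{<e}$ be the set of predecessors of $e$.

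**Theorem 2.1** *Suppose that*

*(i) for every $e$ we have $g(V_e)\le D$, and $E_{\lambda\sim\mu_e}\,g_W(\lambda)\ge g_W(V_e)/D$ whenever $W\cap V_e=\emptyset$;*

*(ii) $E\,\bar g(\omega\cup V(F))\le D^{-b-1}|N\setminus F|$ for every $F\subseteq N$, where $\omega\sim\mu^{1-4\beta}$.*

*Then there are a labeling $\chi$ and an order on $N$ such that $g_{\chi\cup V(N_{<e})}(V_e)\le1/D$ for every $e$. In particular, $\bar g(\chi)=0$ if $g$ is integer-valued.*

By subadditivity, the second inequality in (i) holds for all $W$ if the labels cover $V_e$ and each has probability at least $1/D$.

Call a family $(\phi_e)_{e\in N}$ of $[0,1]$-valued functions of partial labelings *stable* if erasing one label decreases no $\phi_e$ and increases $\sum_e\phi_e$ by at most $D$. We think of $\phi_e$ as measuring failure at $e$. The first lemma says that rare failures are hard to find, even adaptively.

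**Lemma 2.2** *Let $(\phi_e)$ be stable, with $E\phi_e\le\delta$ under $\mu^{\alpha(1-\beta)}$ for all $e$, where $0<\delta\le1$. Let $\omega\sim\mu^\alpha$. A random process grows a set $Q$ from $\emptyset$, one element at a time. Suppose that at every moment, given the history, the restriction of $\omega$ to $N\setminus Q$ has its original distribution. Then the final set satisfies*
$$E\sum_{e\in Q}\phi_e(\omega)\le9\beta^{-2}D\,\delta^{\beta/2}\,E|Q|.$$

*Proof.* Put $s=1/(1-\beta)$ and let $\omega'\sim\mu^{\alpha(1-\beta)}$. If $\psi\ge0$ does not decrease under erasure, then
$$E[\psi(\omega)^s]\le(E\,\psi(\omega'))^s.\tag{1}$$
This is a form of a standard inequality for monotone events [9, Chapter 2]. For one element, scale so that $\psi(\text{blank})=1$ and put $y=E\psi(\omega)$. Then
$$(E[\psi(\omega)^s])^{1/s}\le y^{1-\beta}\le\beta+(1-\beta)y=E\psi(\omega').$$
Applying this to one element at a time proves (1).

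Let $u_e(Q)=E\phi_e(\omega'-Q)$. Call $e$ *active* once $e\in Q$ or $u_e(Q)>2\delta$. By stability, at most $(1+D/\delta)|Q|$ elements are active.

Each element is blank in $\omega'$ with probability at least $\beta$. Adding one element to $Q$ therefore multiplies $u_e$ by at most $1/\beta$. At the moment when $e$ becomes active, (1) gives
$$E[\phi_e(\omega)^2\mid\text{history}]\le E[\phi_e(\omega-Q)^s\mid\text{history}]\le(2\delta/\beta)^s.$$
Summing over active elements,
$$E\sum_{e\in Q}\phi_e(\omega)^2\le(1+D/\delta)(2\delta/\beta)^sE|Q|\le8\beta^{-2}D\delta^\beta E|Q|.$$
Finally, use $\phi_e\le\delta^{\beta/2}+\delta^{-\beta/2}\phi_e^2$. ∎

We analyze the resampling process in a form that allows a set $J(\omega)$ of auxiliary items. These are needed only in Lemma 3.3.

**Lemma 2.3** *Let $0<\delta\le D^{-b}$, and let $(\phi_e)$ be stable with $E\phi_e\le\delta$ under $\mu^{1-3\beta}$. Let $J$ map partial labelings to subsets of $V$, with*
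$$\bar g\big(\omega\cup J(\omega)\cup V(N\setminus Q)\big)\le D\sum_{e\in Q}\phi_e(\omega)\qquad\text{for all }\omega,Q.\tag{2}$$
*Suppose that (i) holds, also when $W\cap V_e=J(\omega)\cap V_e$ for some $\omega$. Then there are a labeling $\chi$, a function $h:N\to\mathbb Z$, and for each value $j$ of $h$ a random partial labeling $\omega_j$ with independent coordinates, with the following properties.*

*(a) For all $e$ and $j$, every label $\lambda$ but at most one has $\Pr[\omega_j(e)=\lambda]\le\mu_e(\lambda)$. Moreover, $\omega_{h(e)}(e)$ is $\chi(e)$ or blank.*

*(b) Put $Q_j=\{e:h(e)\ge j\}$ and $G_j=\{e\in Q_j\setminus Q_{j+2}:E\phi_e(\omega_j)\le\delta^{\beta/4}\}$. Every $e$ satisfies $E\,g_{W(e)}(V_e)\le1/D$, where, with $j=h(e)$,*
$$W(e)=\chi\cup V(N\setminus Q_j)\cup\big(J(\omega_j-e)\cap V(G_j)\big).$$

*Proof.* **The process.** Each element starts at height $0$ with a label drawn from $\mu_e$. To *raise* $e$, increase its height by one and, with probability $\beta$, *reset* it by drawing a fresh label. All coins and labels are drawn in advance in a table indexed by elements and heights. An entry is read only when its height is reached. Let $h$ and $\chi$ be the current heights and labels.

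For $j\ge w$, let $\omega_j(e)$ be the label of $e$ at height $j$ if the table has a reset of $e$ at some height in $\{j-w+1,\dots,j\}$ and none at height $j+1$. Otherwise let $\omega_j(e)$ be blank. Then $\omega_j\sim\mu^\alpha$ with $\alpha\ge(1-\beta)^2$, so $\alpha(1-\beta)\ge1-3\beta$.

First raise every element $w$ times. From then on, interpret (a) and (b) conditionally on the entries read so far. The coordinates of $\omega_j$ remain independent. Property (a) always holds: if $h(e)\ge j$, only one label is possible, and if $h(e)<j$, a label other than $\chi(e)$ requires a fresh draw.

Call $e$ *eligible* if it violates (b) after both thresholds, $\delta^{\beta/4}$ and $1/D$, are halved. Every element violating (b) is eligible. It suffices to show that any rule that raises eligible elements makes at most $|N|$ further raises in expectation. In the rest of the proof, $G_j$ and $W(e)$ use the halved threshold. Stop the process after an arbitrary fixed number of steps, and let $n_j=E|Q_j|$ at that time.

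**Gains.** Fix $j\ge w$. When $e$ is raised from $j$ to $j+1$, define $W'$ as $W(e)$, but with $\chi-e$ in place of $\chi$. The *gain* of this step is $g_{W'}(\lambda)$ if $e$ is reset to $\lambda$, and zero otherwise. Given the history, $W'$ is independent of the entry being read. By (i) and eligibility, the expected gain is at least $\beta/(2D^2)$.

To bound the total gain, let $O$ be the set of elements that, at some moment so far, belonged to $Q_j$ and had $E[\phi_e(\omega_j)\mid\text{history}]>\delta^{\beta/4}/2$. Put
$$Y=V(N\setminus Q_j)\cup\Big(\big(\omega_j\cup J(\omega_j)\big)\setminus V(O\cup Q_{j+2})\Big).$$
The set $Y$ only shrinks. Let $Z$ be the union of the labels of the elements that currently have height $j+1$ and were reset at that height.

Suppose that $e$ is raised to $j+1$ and reset. Then $\omega_j(e)$ is blank, so $Y\cup Z\subseteq W'$ just before the step. Adding the new label to $Z$ therefore lowers $\bar g(Y\cup Z)$ by at least the gain.

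The quantity $\bar g(Y\cup Z)$ can increase in two ways. When $Y$ shrinks, it increases by no more than $\bar g(Y)$ does, by submodularity. When a label leaves $Z$, it increases by at most $D$, and this happens at most $|Q_{j+2}|$ times. Initially $Z=\emptyset$. Hence, for the final sets, (2) gives
$$\text{total gain}\le\bar g(Y)+D|Q_{j+2}|\le D\sum_{e\in Q_j}\phi_e(\omega_j)+D|O|+2D|Q_{j+2}|.\tag{3}$$

**Termination.** Conditioning at the moment when an element enters $O$ shows that
$$E|O|\le2\delta^{-\beta/4}E\sum_{e\in Q_j}\phi_e(\omega_j).$$
No entry that determines $\omega_j(e)$ is read before $e$ enters $Q_{j-w+1}$. Thus Lemma 2.2 applies to $Q_{j-w+1}\supseteq Q_j$. Taking expectations in (3),
$$\frac{\beta}{2D^2}\,n_{j+1}\le2Dn_{j+2}+27\beta^{-2}D^2\delta^{\beta/4}n_{j-w+1}.$$
Since $D\ge1/\beta\ge100$, this gives $n_{j+1}\le D^5n_{j+2}+D^8\delta^{\beta/4}n_{j-w+1}$. By the choice of $b$, the numbers $a_j=D^{6j}n_j$ satisfy
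$$a_{j+1}\le(a_{j+2}+a_{j+1-w})/D\qquad(j\ge w).$$
Only finitely many are nonzero, and $n_j=|N|$ for $j\le w$. Summing gives $\sum_{j>w}a_j\le D^{6w}|N|$. Hence $\sum_{j>w}n_j\le|N|$, as required. ∎

*Proof of Theorem 2.1.* Fix $F\subsetneq N$ and let $\omega\sim\mu^\alpha$. By (i),
$$-\frac{d}{d\alpha}E\,\bar g(\omega\cup V(F))\ge\frac1D\sum_{e\notin F}E\,g_{\omega\cup V(F)}(V_e).$$
The right side is non-increasing in $\alpha$. Integrating over $[1-4\beta,1-3\beta]$ and using (ii), we find $e\notin F$ with $E\,g_{\omega\cup V(F)}(V_e)\le D^{1-b}$ under $\mu^{1-3\beta}$.

Choose such elements successively, starting from $F=\emptyset$. (Similar orders are used in contention resolution [5].) For the resulting order, the functions
$$\phi_e(\omega)=g_{\omega\cup V(N_{<e})}(V_e)/D$$
have mean at most $D^{-b}$. They are stable, by submodularity and because their sum is $\bar g(\omega)/D$. Telescoping along the order gives (2) with $J=\emptyset$. Apply Lemma 2.3, and reorder $N$ by non-decreasing height. ∎

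## 3 Proof of Theorem 1.1

Fix $\beta=\min\{1/100,\epsilon/15\}$ and an integer $1\le k\le k^*$. We prove the bound with $k$ in place of $k^*$. By [7] we may assume $\Delta\ge2$.

Write $d(A)=f(N)-f(A)$. Let $X[p]$ be a random subset of $X$ that keeps each element independently with probability $p$. For every $F\subseteq N$,
$$k\,d(F)\le\sum_ef_F(e)\le\Delta|N\setminus F|,\tag{4}$$
$$E\,d(F\cup N[p])\le\exp(-pk)\,d(F).\tag{5}$$
Inequality (5) is the sampling estimate behind [4]. It follows by differentiating in $p$ and using (4). If $Z$ contains each $e$ independently with probability $s_e$, then telescoping $f_F(Z)$ gives
$$\sum_es_e\,E f_{F\cup Z}(e)\le E f_F(Z)\le d(F).\tag{6}$$

We also use two standard operations that preserve monotone submodularity. One is averaging over a random subsample of the argument. The other replaces $G(X,R)$ by $\min_{T\subseteq R}\{G(X,T)+\kappa|R\setminus T|\}$, where $\kappa\ge0$.

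### 3.1 The case $k\ge\Delta^4$

We find $m=\lfloor(1-5\beta)k/(1+\ln\Delta)\rfloor$ disjoint bases, provided that $k$ also exceeds a constant $k_0(\beta)$.

A *flat* is a set $F$ with $f_F(e)>0$ for all $e\notin F$. Put $s=k/\Delta\ge1$. The following count uses the contraction argument of Karger and Stein [11], which Quanrud [14] extended to polymatroids.

**Lemma 3.1** *Let $d(F_0)\le r$, and let $a\ge1$ be an integer. At most $(3s)^{2a}\binom{r+2a}{2a}$ flats $F\supseteq F_0$ have $|N\setminus F|\le as$.*

*Proof.* Use induction on $r$. We may assume that $F_0$ is a flat with $d(F_0)=r$. By (4), $n'=|N\setminus F_0|\ge sr$.

If $n'\le2as$, then $r\le2a$, so every flat above $F_0$ is spanned by $F_0$ and at most $2a$ further elements. Their number is at most
$$\sum_{i\le2a}\binom{n'}i\le s^{2a}(1+1/s)^{n'}\le(3s)^{2a}.$$

Otherwise, by averaging, some $e\notin F_0$ lies in at least a $1-as/n'$ fraction of the flats being counted. Apply induction to $F_0\cup\{e\}$ and use $(1-as/n')^{-1}\le1+2a/r$. ∎

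Let $V_e=\{e\}\times\{0,1,\dots,m\}$. A set $X\subseteq V$ specifies a reserve $R=\{e:(e,0)\in X\}$ and color classes $A_c=\{e:(e,c)\in X\}$. Define the integer-valued function
$$g(X)=\min_{T\subseteq R}\Big\{\sum_{c=1}^mf(A_c\cup T)+|R\setminus T|\Big\}.$$
Labels are single items. Each color has probability $\ln\Delta/((1-4\beta)k)$. The reserve has the remaining probability, which is at least $\beta$. Thus (i) holds with $D=k^2$.

To verify (ii), let $\omega\sim\mu^{1-4\beta}$ and put $X_F=\sum_cd(A_c\cup F)-|R\setminus F|$. Taking closures shows that
$$\bar g(\omega\cup V(F_0))\le\max\{X_F:F\supseteq F_0\text{ a flat}\}.$$
By (4) and (5),
$$EX_F\le\frac{m\,d(F)}\Delta-\Big(1-4\beta-\frac{m\ln\Delta}k\Big)|N\setminus F|\le-\beta|N\setminus F|.$$
The variable $X_F$ depends only on the labels outside $F$, and each changes it by at most $\Delta$. The bounded differences estimate [12] gives $E\exp(\gamma X_F)\le\exp(\gamma EX_F+\gamma^2\Delta^2|N\setminus F|/8)$. For $\gamma=4\beta/\Delta^2$, this is at most $\exp(-\theta|N\setminus F|)$, where $\theta=2\beta^2/\Delta^2$.

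Put $r=d(F_0)$, which we may assume is positive, and $y=3s\exp(-\theta s/4)$. Since $k\ge\Delta^4$, we have $y\le3k\exp(-\beta^2k^{1/4}/2)\le1/2$ for large $k$.

A proper flat has $|N\setminus F|\ge s$, so $|N\setminus F|\ge as/2$ for $a=\lceil|N\setminus F|/s\rceil$. Lemma 3.1 gives
$$\sum_{\text{flats }F\supseteq F_0}\exp(-\theta|N\setminus F|)\le1+\sum_{a\ge1}\binom{r+2a}{2a}y^{2a}\le(1-y)^{-r-1}.$$
By Jensen's inequality, $E\max_FX_F\le4ry/\gamma$. Since $r\le|N\setminus F_0|$, condition (ii) holds for $k\ge k_0(\beta)$.

Theorem 2.1 now gives a partition $R,A_1,\dots,A_m$ of $N$ with
$$\sum_cd(A_c\cup T)\le|R\setminus T|\qquad\text{for all }T\subseteq R.\tag{7}$$
Let $M_c$ be the matroid on $R$ induced by $f_{A_c}$ [15]. Its rank function is $r_c(X)=\min_{T_c\subseteq X}\{f_{A_c}(T_c)+|X\setminus T_c|\}$. For $X\subseteq R$, choose minimizers $T_c$ and put $T=\bigcap_cT_c$. By (7),
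$$\sum_cr_c(X)+|R\setminus X|\ge\sum_cf_{A_c}(T)+|R\setminus T|\ge\sum_cd(A_c).$$
The matroid union theorem gives disjoint sets $I_c$, independent in $M_c$, of total size at least $\sum_cd(A_c)$. Since $|I_c|\le f_{A_c}(I_c)\le d(A_c)$, every $A_c\cup I_c$ is a base.

### 3.2 The case $k<\Delta^4$

Define the following constants, all depending only on $\beta$:
$$\tau=\lceil12b/\beta\rceil,\qquad\Lambda=\lceil16(6b+11)/\beta^2\rceil,\qquad q=\frac1{4\Lambda(\tau+1)},$$
$$a=\tau+6,\qquad m_0=\Big\lceil\frac{2(a(b+1)+6)}{\beta q}\Big\rceil.$$
Assume that $\Delta$ exceeds a sufficiently large constant $\Delta_0(\beta)$, and put
$$\kappa=\Delta^{-\beta},\qquad\zeta=\Delta^{-\beta^2/8},\qquad\eta=\Delta^{-a}.$$

Let $m$ be the largest multiple of $m_0$ not exceeding $(1-15\beta)k/\ln\Delta$. We find $m$ disjoint bases, provided that $m\ge m_0/\beta$. Note that $m\le\Delta^4$. Split the colors into $t=m/m_0$ groups $\Gamma_1,\dots,\Gamma_t$ of size $m_0$, and put $p=(1-4\beta)/m$.

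We first set aside a reserve for each group. We then color the other elements so that few colors depend heavily on any one reserve element. Finally, we distribute the reserves.

**Choosing the reserves.** For an order $\sigma$ on a base and a set $A$, let $B_\sigma(A)$ consist of the elements of that base with positive marginal value over $A$ together with their predecessors. Then $A\cup B_\sigma(A)$ is a base. These marginals are integers summing to $d(A)$. Hence deleting one element of $A$ can only enlarge $B_\sigma(A)$, and adds at most $\Delta$ elements to it.

**Lemma 3.2** *There is a partition $N=U\cup R_1\cup\dots\cup R_t$ in which every $R_i$ is a base, with the following property. For each $i$ there is a random pair $(S_i,\sigma_i)$, where $S_i\sim R_i[q]$ and $\sigma_i$ orders $R_i$, such that for an independent $A\sim U[p]$ and all $e\in R_i$,*
$$\Pr[e\in B_{\sigma_i}(A)]\le2\kappa,\qquad\Pr[e\in B_{\sigma_i}(A)\setminus S_i]\le\eta\Delta^2.$$

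*Proof.* Put
$$\Psi(U,S,F)=\max_{T\subseteq S}\big\{E\,d(U[p]\cup F\cup T)-\kappa|S\setminus T|\big\}.$$
Let $V_e=\{e\}\times\{0,1,\dots,t,*\}$. A set $X\subseteq V$ specifies sets $U,R_1,\dots,R_t,F$, in this order. Define
$$\bar g(X)=\sum_i\big(d(R_i\cup F)+E\,\Psi(U,R_i[q],F)\big).$$
Then $g=2tf(N)-\bar g$ is monotone and submodular. Give the label $(e,0)$ probability $1-\beta$, and each of $(e,1),\dots,(e,t)$ probability $\beta/t$. Take $D=1/\eta$.

If $f_F(e)=0$, no item of $e$ has any effect. In particular, $V_e$ and $(e,*)$ have the same marginal value. The label $(e,i)$ obtains all of this value in the term $d(R_i\cup F)$. For $W\cap V_e=\emptyset$, the label $(e,0)$ obtains at least a $p$ fraction of it in each $\Psi$ term, because
$$\Psi(U\cup\{e\},S,F)\le(1-p)\Psi(U,S,F)+p\,\Psi(U,S,F\cup\{e\}).$$
Also $g(V_e)\le2t\Delta$. Thus (i) holds.

To verify (ii), fix $F$ and $i$, draw the labels from $\mu^{1-4\beta}$, and let $S=R_i[q]$. Each element independently lies in $S$ with probability $\nu=(1-4\beta)\beta q/t$, or in $U$ with probability at least $1-5\beta$. Note that $\nu k\ge\beta qm_0\ln\Delta$.

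Put $p'=(1-10\beta)/m$, so that $p'k\ge(1+5\beta)\ln\Delta$. Call $e$ *cheap* for $F'$ if $Ef_{F'\cup N[p']}(e)\le\kappa^2$. Using (5) at rate $p'-1/k$ and (6) at rate $1/k$, we get
$$\sum_eEf_{F'\cup N[p']}(e)\le3k\Delta^{-1-5\beta}d(F').$$
The elements that are not cheap therefore contribute at most $3k\Delta^{-3\beta}d(F')$ to $\sum_ef_{F'}(e)$. By (4), the cheap elements contribute at least $k\,d(F')/2$.

Grow a set $S'$ from $\emptyset$ during the time interval $[0,\nu]$, as follows. Each $e\notin F$ has an independent exponential variable $\theta_e$ of mean one. It joins $S'$ once it has been cheap for the current set $F\cup S'$ for total time $\theta_e$. The preceding bound gives
$$E\,d(F\cup S')\le\exp(-\nu k/2)\,d(F).$$
Couple this process with the labels by putting $e$ in $S$ exactly when $\theta_e\le-\ln(1-\nu)$. Membership of the other elements in $U$ is decided by independent coins. Then $S'\subseteq S$.

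When $e$ joins, let $F'$ be the set $F\cup S'$ just before. Let $y_e$ be the mean of $f_{F'\cup U[p]}(e)$ over the subsample, with $U$ fixed. Given the history, we know only lower bounds on $\theta_v$ for $v\notin F'\cup\{e\}$. These elements therefore lie in $U$ independently, each with probability at least $1-5\beta$.

Take $m_0$ samples $U[p]$, independent given $U$. Whatever its membership in the earlier samples, such an element $v$ lies in the next one with probability at least $p(1-5\beta)(1-p)^{m_0}\ge p'$. Outside $F'$, the samples thus stochastically dominate $m_0$ independent copies of $(N\setminus\{e\})[p']$. Since $e$ is cheap,
$$E[y_e^{m_0}\mid\text{history}]\le\big(\kappa^2/(1-p')\big)^{m_0}\le(2\kappa^2)^{m_0}.$$
Hence $y_e>\kappa$ with conditional probability at most $(2\kappa)^{m_0}$.

For every $T\subseteq S$, telescoping along $S'$ gives $E\,d(U[p]\cup F\cup T)\le d(F\cup S')+\sum_{e\in S'\setminus T}y_e$. Therefore
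$$\Psi(U,S,F)\le d(F\cup S')+\Delta\,|\{e\in S':y_e>\kappa\}|.$$
Also $d(R_i\cup F)\le d(F\cup S')$. Summing over $i$,
$$E\,\bar g(\omega\cup V(F))\le t\Delta\big(2\Delta^{-\beta qm_0/2}+(2\kappa)^{m_0}\big)|N\setminus F|.$$
The choice of $m_0$ gives (ii).

Let $\chi$ and the order on $N$ be given by Theorem 2.1, and let $U,R_1,\dots,R_t$ be the classes of $\chi$. The integers $f_{R_i\cup N_{<e}}(e)$ are at most $\eta<1$, so every $R_i$ is a base. For any $F$, at most $d(F)$ elements have $f_{F\cup N_{<e}}(e)>0$. Telescoping therefore gives $\bar g(\chi\cup V(F))\le\eta\,d(F)$. In particular,
$$E\,\Psi(U,R_i[q],F)\le\eta\Delta|R_i\setminus F|\qquad\text{for all }F\subseteq R_i.\tag{8}$$

We now use Edmonds' greedy theorem in the following form [15, Chapter 44]. Let $\psi$ be non-increasing and supermodular on the subsets of $R_i$, with $\psi(R_i)=0$. The *greedy vector* of an order lists the successive decreases of $\psi$ along it. A vector $z$ satisfies $z(R_i\setminus F)\ge\psi(F)$ for all $F$ if and only if it dominates a convex combination of greedy vectors.

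By (8), some convex combination of greedy vectors of $E\Psi(U,R_i[q],\cdot)$ has all entries at most $\eta\Delta$. Let $z^S$ be the same combination for $\Psi(U,S,\cdot)$. Then $Ez^S_e\le\eta\Delta$ for $S\sim R_i[q]$. Taking $T=S\cap F$ in the definition of $\Psi$ gives
$$E\,d(U[p]\cup F)\le\kappa|S\setminus F|+z^S(R_i\setminus F).$$
Apply the greedy theorem again, now to the left side. For each $S$ we obtain a random order in which the expected marginal of $e$, over $U[p]$ and its predecessors, is at most $\kappa\mathbf 1[e\in S]+z^S_e$. Positive marginals are at least one, so both claimed bounds follow. ∎

**Coloring $U$.** Let $R=N\setminus U$. For $c\in\Gamma_i$ and $e\in R$, put $\ell_{e,c}=1/m_0$ if $e\in R_i$, and $\ell_{e,c}=1/m$ otherwise. Thus $\sum_c\ell_{e,c}\le2$.

**Lemma 3.3** *There are disjoint sets $A_1,\dots,A_m\subseteq U$ and sets $P_1,\dots,P_m\subseteq R$, with no element in more than $2\tau$ of the $P_c$, such that for all $c$ and all $F\supseteq A_c$,*
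$$E\,d(F\cup P_c[q])\le\zeta\,d(F)+3\zeta m_0\sum_{e\in R}\ell_{e,c}f_F(e).\tag{9}$$

*Proof.* Let $\xi$ consist of the pairs $(S_i,\sigma_i)$ of Lemma 3.2 and an independent uniform $u\in\{1,\dots,\Delta^5\}$. The items of $e$ are the triples $(e,c,\xi)$, over all colors $c$ and all outcomes $\xi$. Put
$$g(X)=\sum_cE_\xi\,f(\{e:(e,c,\xi)\in X\}).$$
An element of $U$ picks a uniform color, and its label consists of all its items of that color. An element of $R$ picks a uniform value of $u$, and its label consists of all its items with that value. The labels cover $V_e$, so (i) holds for all $W$ with $D=\Delta^6$.

Let $A_c(\omega)\subseteq U$ be the class of color $c$. Let $J(\omega)$ consist of the triples $(e,c,\xi)$ with $c\in\Gamma_i$ and $e\in B_{\sigma_i}(A_c(\omega))$ for some $i$. Then $\bar g(\omega\cup J(\omega))=0$, so (2) holds.

For $e\in R_i$, define
$$x_e(A)=\Pr_\xi[e\in B_{\sigma_i}(A)],\qquad x'_e(A)=\Pr_\xi[e\in B_{\sigma_i}(A)\setminus S_i],\qquad\tilde x_e(A)=E\,x_e(A[1-\beta]),$$
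and
$$\phi_e(\omega)=\min\Big\{1,\ \sum_{c\in\Gamma_i}x'_e(A_c(\omega))+\sum_{I\subseteq\Gamma_i,\,|I|=\tau}\ \prod_{c\in I}\tilde x_e(A_c(\omega))\Big\}.$$
Put $\phi_e=0$ for $e\in U$. Erasing a label decreases no $\phi_e$ and increases their sum by at most $(1+2^{m_0})\Delta\le D$. So the family is stable.

Under $\mu^{1-3\beta}$, each thinned class $A_c(\omega)[1-\beta]$ has density at least $p$ in $U$. The indicators of an independent random assignment of elements to classes are negatively associated [6]. So the mean of a product of nonnegative non-increasing functions of distinct classes is at most the product of their means. Lemma 3.2 gives
$$E\phi_e\le m_0\eta\Delta^2+2^{m_0}(2\kappa)^\tau\le\delta:=\kappa^{\tau/2}.$$
We have $\delta\le D^{-b}$ and $\delta^{\beta/4}=\zeta^\tau$. Apply Lemma 2.3, and set $A_c=A_c(\chi)$.

We claim that for $e\in R_i$, every $j$, and $I\subseteq\Gamma_i$ with $|I|=\tau$,
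$$E\prod_{c\in I}\tilde x_e(A_c(\omega_j))\ge\prod_{c\in I}E\,x_e(A_c(\omega_j)).\tag{10}$$
Let $A'_c$, for $c\in I$, be independent sets distributed as $A_c(\omega_j)$. Fix $v\in U$ and put $\pi_c=\Pr[v\in A'_c]$. By (a), all $\pi_c$ but at most one are at most $1/m$. Order $I$ with the exceptional color last. Then $c$ is the first color with $v\in A'_c$ with probability at least $(1-\tau/m)\pi_c\ge(1-\beta)\pi_c$. We can therefore couple, independently for each $v$, so that $A_c(\omega_j)[1-\beta]\subseteq A'_c$ for all $c\in I$. Since $x_e$ is non-increasing, (10) follows.

If $e\in G_j\cap R_i$, then $E\phi_e(\omega_j)\le\zeta^\tau$. Hence $Ex'_e(A_c(\omega_j))\le\zeta$ for all $c\in\Gamma_i$. By (10), fewer than $\tau$ colors $c\in\Gamma_i$ have $Ex_e(A_c(\omega_j))>\zeta$. Put $e$ in $P_c$ for each such color. An element lies in at most two sets $G_j$, and so in at most $2\tau$ sets $P_c$.

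Fix $c\in\Gamma_i$. Draw $\xi$ and the $\omega_j$ independently, and put
$$K=\bigcup_j\big(B_{\sigma_i}(A_c(\omega_j))\cap G_j\big)\ \cup\ \{e\in R:\chi(e)\text{ is the label of }u\}.$$
Order $N$ by non-decreasing height. For $e\notin A_c$ and $j=h(e)$, property (a) gives $A_c(\omega_j-e)=A_c(\omega_j)$. Thus (b) implies $Ef_{A_c\cup K\cup N_{<e}}(e)\le1/D\le\zeta$. This bound is trivial for $e\in A_c$. For $F\supseteq A_c$, at most $d(F)$ elements have $f_{F\cup N_{<e}}(e)>0$, so telescoping gives $E\,d(F\cup K)\le\zeta\,d(F)$.

Let $L=K\setminus(S_i\cap P_c)$. For $e\in R_i$ we have $\Pr[e\in L]\le2\zeta+\Delta^{-5}$. This follows from the bound on $x'_e$ if $e\in P_c$, and from the bound on $x_e$ otherwise. For $e\in R\setminus R_i$, the probability is $\Delta^{-5}\le\zeta/m$. In both cases it is at most $3\zeta m_0\ell_{e,c}$. Finally,
$$d(F\cup(S_i\cap P_c))\le d(F\cup K)+\sum_{e\in L}f_F(e).$$
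Since $S_i\cap P_c\sim P_c[q]$, taking expectations proves (9). ∎

**Distributing the reserves.** Let $Z_c$ contain each $e\in R$ independently with probability $q\ell_{e,c}$. Apply (9) to $F\cup Z_c$ and use (6). For every $F\supseteq A_c$,
$$E\,d(F\cup Z_c\cup P_c[q])\le(1+3m_0/q)\,\zeta\,d(F)\le\zeta^{1/2}d(F).$$
The union of $\Lambda$ independent such samples reduces the expected deficiency by the factor $\zeta^{\Lambda/2}$. It contains each $e$ independently, with probability at most
$$\pi_{e,c}=\Lambda q\big(\ell_{e,c}+\mathbf 1[e\in P_c]\big).$$
The choice of $q$ gives $\sum_c\pi_{e,c}\le1/2$.

Apply Theorem 2.1 on the ground set $R$, with $D=\Delta^6$. The items and labels of $e$ are the pairs $(e,c)$, and we choose $\mu_e(c)\ge2\pi_{e,c}\ge1/D$. Let $g(X)=\sum_cf_{A_c}(\{e:(e,c)\in X\})$. Condition (i) holds. Since $R$ is a base, every $F\subseteq R$ satisfies
$$E\,\bar g(\omega\cup V(F))\le m\,\zeta^{\Lambda/2}\Delta|R\setminus F|\le D^{-b-1}|R\setminus F|.$$
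This is (ii). As $g$ is integer-valued, we obtain a partition of $R$ that completes every $A_c$ to a base.

The instances not covered by Subsections 3.1 and 3.2 have $k\le\max\{k_0,\Delta_0^4\}$ or $m<m_0/\beta$. These cases, and the losses from rounding $m$, are absorbed by $C_\epsilon$. This proves the inequality in Theorem 1.1.

### 3.3 The algorithm

Let $n=|N|$. If $\Delta>\max\{n^{1/\beta},\Delta_0\}$, then $\ln f(N)\le(1+\beta)\ln\Delta$, and the randomized algorithm of [4] already gives the required number of bases. So assume that $\Delta$ is polynomial in $n$.

Since $k^*\le n$, we try every $k\le n$. We cut off each run after polynomially many steps, check its output, and repeat to increase the success probability. For $k\le k^*$, the process of Lemma 2.3 makes at most $(w+1)n$ raises in expectation. When $J=\emptyset$, it needs only values of $g$.

In Subsection 3.1, both $g$ and the ranks $r_c$ are computed by submodular minimization, and matroid union takes polynomial time [15]. In the last step of Subsection 3.2, $g$ is evaluated directly.

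Lemmas 3.2 and 3.3 involve expectations of polynomially bounded variables, nested to constant depth. Replace them by sample averages. By Hoeffding's inequality and a union bound over all set arguments, polynomially many samples give any prescribed inverse-polynomial accuracy, except with exponentially small probability. Sample averages remain supermodular, so the maximum defining $\Psi$ is again a submodular minimization. The errors enter in three places.

1. *The raising process.* It was analyzed with both thresholds halved. Comparing estimates with three quarters of each threshold therefore raises only eligible elements, and stops only when (b) holds. The conditional distributions of the $\omega_j$ are explicit product distributions and can be sampled.

2. *The convex combinations in Lemma 3.2.* Compute them for fixed sample averages by the ellipsoid method, with the greedy algorithm as the optimization oracle [10]. Errors of at most $\eta$ are absorbed by adding $O(\eta)$ to each coordinate of the dominating vectors. The resulting bounds $\kappa+O(\eta\Delta)$ and $O(\eta\Delta)$ are within those stated. This gives a polynomial time sampler for $(S_i,\sigma_i)$, and hence for $\xi$.

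3. *The sets $P_c$.* A color whose value lies between $\zeta$ and $2\zeta$ may be classified either way. This replaces $3$ by $5$ in (9), which does not affect the last step.

This completes the proof of Theorem 1.1.

## 4 Applications

**Spanning families of subspaces.** Let $(L_e)_{e\in N}$ be subspaces of dimension at most $\Delta$ in a nonzero finite-dimensional space $L$. Suppose that
$$\sum_e\dim\big((L_e+M)/M\big)\ge k\dim(L/M)$$
for every subspace $M$, where $k$ is a positive integer. Theorem 1.1, applied to $f(S)=\dim\sum_{e\in S}L_e$, gives at least $(1-\epsilon)k/(1+\ln\Delta)-C_\epsilon$ disjoint subfamilies that each span $L$. The bound is independent of the field and of $\dim L$.

**Connected spanning hypergraphs.** Consider a hypergraph on at least two vertices with edge-connectivity $\lambda\ge1$ and edges of size at most $s$. Its connectivity polymatroid has $\Delta\le s-1$, and $k^*\ge\lfloor\lambda/2\rfloor$ by [4]. It therefore has at least $(1-\epsilon)\lfloor\lambda/2\rfloor/(1+\ln(s-1))-C_\epsilon$ edge-disjoint connected spanning subhypergraphs.

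## 5 Near-Tightness of the Ratio

**Theorem 5.1** *For all integers $\Delta,k\ge1$, there is a polymatroid with largest singleton value $\Delta$ such that $k^*\ge k$ and $m^*\le k^*/H(\Delta)+1$.*

*Proof.* We use a symmetric form of the familiar harmonic example for greedy covering. Let $t=\Delta!$ and $|N|=tk+tH(\Delta)$. Let $a_1\ge a_2\ge\cdots$ consist of $t/j$ copies of $j$ for $j=\Delta,\dots,1$, followed by zeros. Then $f(S)=a_1+\dots+a_{|S|}$ is a polymatroid.

Its bases are the sets with at least $tH(\Delta)$ elements, so $m^*\le k/H(\Delta)+1$. If $A$ is not a base and $j=a_{|A|+1}$, then $f_A(N)\le jt$, while $\sum_ef_A(e)=j|N\setminus A|\ge jtk$. Hence $k^*\ge k$. ∎

## 6 Conclusions

For each $\Delta$, the worst-case ratio $k^*/m^*$ as $k^*\to\infty$ lies between $H(\Delta)$ and $1+\ln\Delta$. Is it exactly $H(\Delta)$? This is open already for $\Delta=2$.

Our constant $C_\epsilon$ is large, and we have not determined the sharp threshold for a fixed small number of bases. We also leave open whether a deterministic polynomial time algorithm can attain the bound of Theorem 1.1.

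## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] K. Bérczi, K. Chandrasekaran, C. Chekuri, S. Liu and R. Ravi. Approximate covering and packing in polymatroids. arXiv:2612.37601, 2026.

[3] B. Bollobás, D. Pritchard, T. Rothvoß and A. Scott. Cover-decomposition and polychromatic numbers. *SIAM J. Discrete Math.*, 27:240–256, 2013.

[4] G. Călinescu, C. Chekuri and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures and Algorithms*, 35:418–430, 2009.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Computing*, 43:1831–1879, 2014.

[6] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13:99–124, 1998.

[7] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards B*, 69:73–77, 1965.

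[8] U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM J. Computing*, 32:172–195, 2002.

[9] G. Grimmett. *Percolation*. Springer, 2nd edition, 1999.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] D. Karger and C. Stein. A new approach to the minimum cut problem. *JACM*, 43:601–640, 1996.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

[13] R. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *JACM*, 57(2), Article 11, 2010.

[14] K. Quanrud. Quotient sparsification for submodular functions. *Proc. of ACM-SIAM SODA*, 2024.

[15] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
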